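\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\j}{{\bf j}}
\renewcommand{\L}{{\bf L}}
\newcommand{\J}{{\bf J}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\n}{{\bf n}}
\newcommand{\e}{{\bf e}}
\newcommand{\rr}{{\bf r}}
\newcommand{\B}{{\bf B}}
\newcommand{\Bm}{\overline{\bf B}}

\title{Sharp lower bounds on the peak magnetic force on stellarator current-sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplace forces limit the field of a stellarator, and Robin and Volpe showed that
optimizing the current on the coil winding surface can lower their peak by 40\%.
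This raises the question of how small the peak force $P$ per unit area can be,
for a given field strength at a given point. We consider divergence-free $H^1$
currents on a fixed smooth winding surface, with no other source of field.
We prove that a field $B$ at distance $d$ from the surface requires
$P\geq(1-o(1))B^2/(\mu_0\log(1/d))$ as $d\to0$, and we construct currents
attaining this bound. The optimal constant is the same for all surfaces.
It becomes $\pi/2$ for a field parallel to the surface, while at a fixed oblique
angle there is no logarithmic gain. For current potentials with $N\to\infty$
harmonics per angle, we obtain $P\geq(1-o(1))B_{\max}^2/(\mu_0\log N)$ and
$P\geq(\pi/8-o(1))\mu_0j_{\max}^2/\log N$. Both constants are optimal, even
among currents that keep the net currents of a given smooth design and approximate
its field away from the surface.
\end{abstract}

\section{Introduction}

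The coils of a stellarator are often first designed as a current-sheet on a
toroidal Coil Winding Surface (CWS), as in {\tt REGCOIL} \cite{Landreman}.
The load on the sheet is quadratic in the current, so it becomes a leading concern
at high field. Robin and Volpe \cite{RV} defined this load rigorously for $H^1$
currents. They introduced a cost that forbids forces above a rupture threshold,
and obtained a 40\% lower peak force for NCSX. Forces have since been treated by
quadratically constrained optimization \cite{Fu} and for filamentary coils
\cite{Hurwitz}.

Such computations exhibit good designs, but do not say what is out of reach.
The classical obstruction is the virial theorem, which bounds the force from below
by the stored energy and underlies the force-balanced coils of Ref.~\cite{Tsutsui}.
For a field $B$ at distance $d$ from the CWS it gives a peak force $P\geq cB^2d^3$.
As far as we know, this is the best published bound valid for all currents on a CWS.
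It says nothing in the limit $d\to0$, that is, about the field on the conductor.
In the other direction, magnet designers know that in a solenoid made of equally
stressed layers, $B^2$ grows like the logarithm of the ratio of the outer and inner
radii \cite{Shneerson}.

Here we prove that no current on a smooth CWS gains more than a logarithm, and we
find the best constant for each direction of the field. With $P\le1$ and $\mu_0=1$,
the attainable values of $\B/\sqrt{\log(1/d)}$ converge to a non-convex set:
a tangential disc of radius $\sqrt{2/\pi}$, pierced by a normal segment of
half-length $1$.

Mathematically, a bound on the tangential force of a planar sheet is a bound on
$|\nabla\phi|\,|(-\Delta)^{1/2}\phi|$, where $\phi$ is the current potential.
Equations that degenerate with the gradient were studied by Imbert and Silvestre
\cite{IS} and, in the nonlocal case, in Refs.~\cite{PT,APT}. For the half-Laplacian
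these works give H\"older continuity of $\phi$ with any exponent below one
\cite[Theorem 3]{APT}, which corresponds to the loss of a small power of $d$.
The closest boundary problem is that of Feldman and Huang \cite{FH}, a one-sided
version of the homogeneous equation of Sec.~\ref{sec:liouville}.
Our proofs use none of these results. They do borrow the doubling of variables
of Ishii and Lions \cite{IL}, common to this literature, and the blow-up method
for a priori estimates \cite{Simon}.

Section \ref{sec:lower} states the bounds at distance $d$ and proves the
inequalities. Section \ref{sec:examples} constructs the currents that attain them.
Section \ref{sec:harmonics} treats the Fourier representation used in coil codes.

\section{Peak Laplace force on a surface}\label{sec:lower}

\subsection{Definition of the peak force}

Let $S\subset\R^3$ be a smooth embedded torus with unit normal $\n$.
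A \emph{current} is a divergence-free tangent field $\j$ on $S$.
We set $\mu_0=1$ and fix a unit of length. The field is
\[
\B(\x)=\frac1{4\pi}\int_S\j(\y)\times\frac{\x-\y}{|\x-\y|^3}\,dS(\y),
\qquad \x\notin S.
\]
We use the following facts on layer potentials
\cite[Ch.~2]{CK}, \cite[Ch.~7]{TaylorII}. For smooth $\j$, the field is smooth up to
$S$ from each side, with $C^{1/2}$ norm at most $C|\j|_{C^{1/2}}$. Its traces satisfy
$\B_+-\B_-=\j\times\n$. Their mean is $\Bm=T\j$, where $T$ is a pseudodifferential
operator of order $0$. The Laplace force and its peak are
\[
\L(\j)=\j\times\Bm,\qquad P(\j)=|\L(\j)|_{L^\infty(S)}.
\]
For $\j\in H^1$, this agrees by density with the force of \cite[Theorem 1]{RV},
up to the factor $4\pi$ dropped there. The tangential part of $\L(\j)$ has norm
$|\j|\,|\Bm\cdot\n|$.

Since a cross product of large vectors can be small, three questions arise:
\begin{enumerate}
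\item How strong a field can be produced at a point, for a given $P$?
\item Does the answer depend on the direction of that field?
\item How large can the current be, for a given $P$ and number of harmonics?
\end{enumerate}

\subsection{Notations}

\begin{itemize}
\item $d(\x)$ is the distance to $S$, and $d_0<1$ is such that $\{d<2d_0\}$ is a
tubular neighborhood of $S$. There, $\n$ is taken at the nearest point of $S$,
and $\B=\B_\parallel+B_\perp\n$ with $\B_\parallel\cdot\n=0$.
\item $C$ and $c$ are positive constants that do not depend on the current being
estimated.
\item $\HH=\{X=(x,t):x\in\R^2,\ t>0\}$, and $e_3=(0,0,1)\in\HH$.
The gradient in $x$ is $\nabla'$.
\item $D_R=\{|x|<R\}$ and $Z_R=\{|x|\le R,\ 0<t\le R\}$.
\item $\psi$ \emph{touches $u$ from above} at a point if $\psi$ is smooth and
$\psi\ge u$ near that point, within the domain of $u$, with equality at the point.
\item For a smooth current we use the finite quantities
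\[
A(\j)=\sup_{0<d\le d_0}d^{1/2}|\B|,\qquad
Q(\j)=\sup_{0<d\le d_0}d\,|\B|\,|\nabla\B|.
\]
\end{itemize}

\subsection{Theorems: the fields allowed by a given peak force}

\begin{theorem}\label{th:uniform}
There is $C=C(S)$ such that every $H^1$ current satisfies
\begin{align}
d\,|\B|\,|\nabla\B|&\le C\,P(\j)&&\text{in }\R^3\setminus S,\label{eq:grad}\\
\min\big(|\B_\parallel|^2,B_\perp^2\big)&\le C\,P(\j)
&&\text{in }\{0<d\le d_0\}.\label{eq:oblique}
\end{align}
\end{theorem}

\begin{theorem}\label{th:shape}
As $d(\x)\to0$, the Hausdorff distance between
\[
\Big\{\B(\x)\big/\sqrt{\log(1/d(\x))}\ :\ \j\text{ is an $H^1$ current},\ P(\j)\le1\Big\}
\]
and
\[
\mathcal K=\{{\bf v}:{\bf v}\cdot\n=0,\ |{\bf v}|^2\le2/\pi\}\cup\{s\n:|s|\le1\}
\]
tends to $0$, uniformly in $\x$.
\end{theorem}

\begin{remark}
Thus the least peak force for a unit field is $(1+o(1))/\log(1/d)$, and a unit
field parallel to $S$ needs at least $(\pi/2-o(1))/\log(1/d)$.
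With the gradient scale length $L_{\nabla\B}=\sqrt2|\B|/|\nabla\B|$ of
Ref.~\cite{Kappel}, Eq.~\ref{eq:grad} reads $P\ge c|\B|^2d/L_{\nabla\B}$,
where $c$ does not depend on $d$.
\end{remark}

The proof has five parts. Sec.~\ref{sec:begin} reduces to smooth currents and
controls the field away from $S$. Sec.~\ref{sec:flat} compares $S$ with a plane.
Sec.~\ref{sec:liouville} classifies force-free planar sheets. Sec.~\ref{sec:blow}
analyzes the field at small scales, and Sec.~\ref{sec:end} deduces the inequalities.
That all of $\mathcal K$ is attained is shown in Sec.~\ref{sec:examples}.

\subsubsection{Proof: smooth currents and stored energy}\label{sec:begin}

\begin{lemma}\label{lem:smooth}
Every $H^1$ current $\j$ is the $L^2$ limit of smooth currents $\j_\eps$ with
$\limsup P(\j_\eps)\le P(\j)$.
\end{lemma}

\begin{proof}
We use a commutator argument in the manner of Ref.~\cite{CET}.
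Let $M_\eps=e^{\eps^2\Delta_S}$ act on Cartesian components. Let $\Pi$ be the
orthogonal projector onto currents, a pseudodifferential operator of order $0$.
Set $\j_\eps=\Pi M_\eps\j$.

The scalar operators $\eps^{-1/2}(M_\eps-1)$ form a bounded family of order $1/2$
\cite[Ch.~XII]{TaylorPDO}. Hence the commutators of $M_\eps$ with $\Pi$ and $T\Pi$
have norm $O(\eps^{1/2})$ from $H^1$ to $H^{3/2}\subset L^\infty$. Also
$|M_\eps f|_\infty\le C\eps^{-1/4}|f|_{L^8}$ and $H^1\subset L^8$. Therefore
$\L(\j_\eps)=M_\eps\j\times M_\eps T\j+o(1)$ uniformly.

For $f\in H^1$ and $K>0$, the local Poincar\'e inequality for the heat semigroup
\cite[Sec.~4.7]{BGL} and the kernel bound $C\eps^{-2}$ give
\[
M_\eps(f^2)-(M_\eps f)^2\le C\eps^2M_\eps|\nabla f|^2
\le C\eps^2K+C\int_S(|\nabla f|^2-K)_+ .
\]
So these variances tend to $0$ uniformly, and by Cauchy--Schwarz so do the
covariances. As $\j,T\j\in H^1$, we get $\L(\j_\eps)=M_\eps\L(\j)+o(1)$ uniformly.
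\end{proof}

The fields of $\j_\eps$ and their gradients converge off $S$.
We may thus assume from now on that all currents are smooth.

The Maxwell tensor $\B\otimes\B-\frac12|\B|^2\,{\rm Id}$ has divergence
$\L(\j)\,dS$ and trace $-\frac12|\B|^2$. Testing it against $\x$ gives the virial
identity $\frac12\int_{\R^3}|\B|^2=\int_S\x\cdot\L(\j)\,dS$.
Since $\B$ is harmonic off $S$, it follows that
\begin{equation}\label{eq:virial}
|\B|^2+d^2|\nabla\B|^2\le Cd^{-3}P .
\end{equation}
For $0<d\le\delta\le d_0$, integration along the normal gives
$|\B|^2\le\sup_{d=\delta}|\B|^2+2Q\log(\delta/d)$. Consequently
\begin{equation}\label{eq:interp}
A^2\le C_\delta P+\delta Q,\qquad
|\B|^2\le A^2/d_0+2Q\log(d_0/d).
\end{equation}

\subsubsection{Proof: comparison with a planar sheet}\label{sec:flat}

Choose finitely many isothermal charts $\rr:D_5\to S$ such that the sets $\rr(D_1)$
cover $S$. We include each chart with both orientations, and orient $\n$ by the chart.
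Let $\kappa=|\partial_1\rr|=|\partial_2\rr|$, and let $O(x)$ be the rotation with
columns $\partial_1\rr/\kappa$, $\partial_2\rr/\kappa$, $\n$. For small $t_*$,
\[
\Theta(x,t)=\rr(x)+t\kappa(x)\n(\rr(x))
\]
embeds $\overline{D_4}\times[-t_*,t_*]$ in $\{d\le d_0\}$.
It satisfies $d\circ\Theta=\kappa|t|$ and $D\Theta(x,0)=\kappa O$.

To $\phi\in C_c^\infty(D_3)$ we associate the current
$\j_\phi=2\n\times\nabla_S(\phi\circ\rr^{-1})$ and the Poisson extension $u$ of
$\phi$, continued to $t<0$ as an odd function. The planar current
$2e_3\times\nabla\phi$ has the field $\nabla u$.

\begin{lemma}\label{lem:flat}
\emph{(a)} On $D_2\times\{0<|t|\le t_*\}$, the field of $\j_\phi$ satisfies
\begin{equation}\label{eq:flat}
\kappa\,O^T\,\B\circ\Theta=\nabla u+E,
\end{equation}
with $|E|+|t|^{1/2}|\nabla E|\le C|\phi|_{C^{1/2}}$.

\emph{(b)} For every smooth current $\j$ there is $\phi$ such that $\j=\j_\phi$ on
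$\rr(D_2)$ and the field of $\j$ satisfies Eq.~\ref{eq:flat} with
$|E|+|t|^{1/2}|\nabla E|\le CA(\j)$.
\end{lemma}

\begin{proof}
(a) Let $z=(x-y,t)$. Then $\Theta(x,t)-\rr(y)=\kappa(x)O(x)(z+q)$, where $q(x,y)$ is
smooth and vanishes to second order at $x=y$, and $|z+q|\ge c|z|$.
The left side of Eq.~\ref{eq:flat} is
\[
\frac1{2\pi}\int\big[R(x,y)(e_3\times\nabla\phi(y))\big]\times\frac{z+q}{|z+q|^3}\,dy,
\qquad R=\frac{\kappa(y)}{\kappa(x)}O(x)^TO(y).
\]
With $R={\rm Id}$ and $q=0$ this is $\nabla u$. Since $R(x,x)={\rm Id}$, we obtain
$E=\int K\nabla\phi\,dy$, where the derivatives of order $k\le2$ of $K(x,t,y)$ are at
most $C|z|^{-1-k}$. We may cut off $K$ so that it has compact support in $y\in D_4$.
Then $E=-\int(\dive_yK)(\phi(y)-\alpha)\,dy$ for any constant $\alpha$, and
$\nabla E$ is obtained by differentiating the kernel. Taking $\alpha=\phi(x)$ in both
formulas, we conclude from
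\[
\int_{D_4}\frac{|x-y|^{1/2}}{|z|^2}\,dy\le C,\qquad
\int_{D_4}\frac{|x-y|^{1/2}}{|z|^3}\,dy\le C|t|^{-1/2}.
\]

(b) On the two sides of the chart, $\B=\nabla U_\pm$ with
$|\nabla(U_\pm\circ\Theta)|\le CA|t|^{-1/2}$. Thus
$\Phi=\frac12(U_+-U_-)\circ\rr$, normalized by $\Phi(0)=0$, has $C^{1/2}$ norm at
most $CA$. Let $\phi=\chi\Phi$, where $\chi\in C_c^\infty(D_3)$ equals $1$ on
$D_{5/2}$. The current $\j-\j_\phi$ vanishes on $\rr(D_{5/2})$.
Moreover $|\int_S(\j-\j_\phi)\cdot{\bf g}|\le CA|{\bf g}|_{C^1}$ for all $\bf g$,
because $\j\,dS=\nabla\times\B$ and $\int_{d<d_0}|\B|\le CA$.
So the field of $\j-\j_\phi$ has $C^1$ norm at most $CA$ on
$\Theta(D_2\times[-t_*,t_*])$, and (a) applies to $\j_\phi$.
\end{proof}

In particular $E$ is $C^{1/2}$ up to $t=0^+$, and the bound on the tangential force
becomes
\begin{equation}\label{eq:bc}
|\nabla'u|\,|\partial_tu+E_3|\le\kappa^2P/2\qquad\text{on }D_2\times\{0^+\}.
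\end{equation}

\subsubsection{Proof: force-free planar sheets}\label{sec:liouville}

Let $u\in C(\overline\HH)$ be harmonic in $\HH$. We call $u$ \emph{force-free} if
$\partial_t\psi\ge0$ at every boundary point where a function $\psi$ touches $u$ or
$-u$ from above with $\nabla'\psi\ne0$. This is the viscosity form of
$|\nabla'u|\,\partial_tu=0$. It is invariant under dilations and under
multiplication by constants. The next lemma is a version of \cite[Lemma 3.3]{CS}.

\begin{lemma}\label{lem:touch}
Let $u\in C(\overline\HH)$ be harmonic, and let $q$ touch $u(\cdot,0)$ from above at
$x_0$. Then some $\psi$ with trace $q$ touches $u$ from above at $(x_0,0)$.
If $u$ is force-free and $\nabla q(x_0)\neq0$, then $\partial_tu(x_0,0)$ exists and
is nonnegative.
\end{lemma}

\begin{proof}
Let $f=\chi\,(q-u(\cdot,0))\ge0$, with a cutoff $\chi$ equal to $1$ near $x_0$, and
let $F$ be its Poisson extension. Then $\psi=u+F$ is harmonic with trace $q$ near
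$x_0$. It is therefore smooth there, and it touches $u$ from above.

Let $\alpha=\frac1{2\pi}\int f(y)|y-x_0|^{-3}dy\in[0,\infty]$.
By monotone convergence, $F(x_0,t)/t\to\alpha$. For $\alpha'<\alpha$, Fatou's lemma
gives $F\ge\alpha't$ near $(x_0,0)$, so $\psi-\alpha't$ also touches $u$.
Under the last assumptions this yields $\alpha\le\partial_t\psi(x_0,0)$, and
$\partial_tu(x_0,0)=\partial_t\psi(x_0,0)-\alpha\ge0$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $u$ be force-free, $m\in\R^2$ and $v=u-m\cdot x$.
If $|v(x,t)-v(y,t)|\le\omega$ for all $(x,t),(y,t)\in Z_{2R}$, then
$|\nabla'v|\le160\,\omega/R$ in $Z_R$.
\end{lemma}

\begin{proof}
By scaling, let $R=\omega=1$. Choose $L\in\{16,160\}$ with $|m|\notin[L/4,2L]$.
Fix $(x_0,t_0)\in Z_1$, put $f(r)=r-r^2$, and consider
\[
W=v(x,t)-v(y,t)-Lf(|x-y|)-4|x-x_0|^2-4(t-t_0)^2
\]
for $|x-x_0|\le\frac12$, $|x-y|\le\frac14$ and $0\le t\le t_0+\frac12$.
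At a positive maximum, $x\ne y$ and none of these three upper limits is reached.
Let $e=(x-y)/|x-y|$.

If $t>0$, the second derivatives of $W$ along $(e,-e,0)$, $(e^\perp,e^\perp,0)$ and
$(0,0,1)$ add up to $8L-24>0$, which is impossible.
If $t=0$, then $v(\cdot,0)$ is touched from above at $x$ and from below at $y$, with
gradients of norm in $[L/2-4,L+4]\subset[L/4,2L]$. Adding $m$ cannot cancel them.
Lemma \ref{lem:touch} gives $\partial_tW\ge8t_0>0$, which is again impossible.

Thus $W\le0$. Take $(x,t)=(x_0,t_0)$ and let $y\to x_0$.
\end{proof}

We also need a Harnack inequality that holds up to the boundary.

\begin{lemma}\label{lem:harnack}
If $u$ is force-free and $|\nabla'u|\le1$ in $Z_6$, then for every horizontal unit
vector $e$,
\[
1-\partial_eu(e_3)\le C\inf_{Z_1}(1-\partial_eu).
\]
\end{lemma}

\begin{proof}
Take $e=e_1$ and $h=1-\partial_1u$, and assume $h(e_3)>0$. By the interior Harnack
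inequality, $h\ge7\eta$ on $[-3,3]^2\times\{1\}$, where $\eta=c\,h(e_3)\le1/7$. Set
\[
g=2-|x|^2+t+3t^2,\qquad
\Psi=x_1-\eta\int_0^{x_1}g(s,x_2,t)\,ds,\qquad w=u-\Psi
\]
on the box $[-3,3]^2\times[0,1]$. There $g\le6-|x|^2$, and
\[
\partial_1\Psi\ge\tfrac17,\qquad\Delta\Psi=-2\eta x_1,\qquad
\partial_t\Psi|_{t=0}=-\eta x_1,\qquad\partial_1w=\eta g-h .
\]
We claim that $w$ is nonincreasing in $x_1$. This gives $h\ge\eta g\ge\eta$ in $Z_1$.

Otherwise $w(x,t)-w(y,t)$ has a positive maximum under the constraints $x_1\ge y_1$
and $x_2=y_2$. Now $w$ decreases strictly in $x_1$ where $t=1$ and where $|x|^2>6$.
So every maximizer has $x_1>y_1$, $t<1$ and $x,y\in(-3,3)^2$.
By compactness the same holds, for small $\eps$, for the maximizers of
\[
W=w(x,t)-w(y,t)-(x_2-y_2)^2/\eps
\]
under the sole constraint $x_1\ge y_1$. If $t>0$, we translate both points together;
the resulting Laplacian is $2\eta(x_1-y_1)>0$. If $t=0$, then $u(\cdot,0)$ is touched
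from above at $x$ and from below at $y$ by functions whose first partial derivative is
$\partial_1\Psi>0$. Lemma \ref{lem:touch} then gives
$\partial_tW\ge\eta(x_1-y_1)>0$. Both contradict maximality.
\end{proof}

\begin{lemma}\label{lem:liouville}
A force-free function with $|u(X)|\le C(1+|X|)\log(2+|X|)$ is affine.
\end{lemma}

\begin{proof}
It suffices to show that $\nabla'u$ is constant. By Lemma \ref{lem:lip},
$\Gamma(R)=\sup_{Z_R}|\nabla'u|\le C\log(2+R)$. Assume $\Gamma\not\equiv0$.
As $\Gamma$ grows more slowly than any power, there are $R_k\to\infty$ with
$\Gamma(R_k)/\Gamma_k\to1$, where $\Gamma_k=\Gamma(6R_k)$.

Let $u_k(X)=u(R_kX)/(R_k\Gamma_k)$. There are horizontal unit vectors $m_k$ with
$\inf_{Z_1}(1-\partial_{m_k}u_k)\to0$. By Lemma \ref{lem:harnack} and the interior
Harnack inequality, $\partial_{m_k}u_k\to1$ locally uniformly in the interior of
$Z_6$. Since $|\nabla'u_k|\le1$, also $\nabla'u_k-m_k\to0$ there.

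Interior estimates for $\nabla'u_k$ and the Laplace equation give
$|\nabla^2u_k|\le C/t$ in $Z_2$. Hence
$|\partial_tu_k-\partial_tu_k(e_3)|\le C(1+|\log t|)$, which is integrable in $t$.
It follows that the horizontal oscillation of $u_k-m_k\cdot x$ tends to $0$ uniformly
on all of $Z_2$. Lemma \ref{lem:lip} now yields
\[
\sup_{Z_{R_k}}|\nabla'u-\Gamma_km_k|=o(\Gamma_k).
\]
Evaluating at one fixed point shows that $\Gamma_k$ is bounded.
Evaluating at two shows that $\nabla'u$ is constant.
\end{proof}

\subsubsection{Proof: the field at small scales}\label{sec:blow}

\begin{lemma}\label{lem:blow}
Let $\j_k$ be smooth currents with $A(\j_k)\le1$, $Q(\j_k)\le1$ and
$P(\j_k)\to p<\infty$. Let $d_k=d(\x_k)\to0$, and evaluate the fields $\B_k$ at $\x_k$.
\begin{enumerate}
\item[(i)] If $p=0$, then $d_k|\B_k||\nabla\B_k|\to0$.
\item[(ii)] If $|\B_k|\to\infty$, then along a subsequence one of the following holds:
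\begin{align*}
&B_{k,\perp}\text{ is bounded and }
\limsup d_k\big|\partial_\n|\B_k|^2\big|\le2p/\pi,\\
&\B_{k,\parallel}\text{ is bounded and }
\limsup d_k\big|\partial_\n|\B_k|^2\big|\le p .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely. Write $\x_k=\Theta(x_k,t_k)$ in a fixed chart, with
$x_k\in D_1$ and $t_k>0$. Let $\kappa_k=\kappa(x_k)$, $O_k=O(x_k)$ and
$\lambda_k=1+|\B_k(\x_k)|$. By Eq.~\ref{eq:interp}, $\lambda_k^2t_k^{1/2}\to0$.

\emph{Compactness.} Put $Y_k(X)=(x_k,0)+t_kX$ and $h(X)=1+|\log t|+\log(1+|x|)$.
Let $X$ range over a bounded subset of $\HH$, with $k$ large. By going through the
height $1+|x|$, we join $\x_k$ to $\Theta(Y_k(X))$ by a path of length at most $Ch(X)$
in the metric $|d\x|/d$. As $Q\le1$, the vector $|\B_k|\B_k$ changes by at most twice
this length. For any vectors $a,b$ we have
$\big||a|a-|b|b\big|\ge\frac12(|a|+|b|)|a-b|$, which controls both $|a||a-b|$ and
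$|a-b|^2$. Therefore
\begin{equation}\label{eq:osc}
\lambda_k\big|\B_k(\Theta(Y_k(X)))-\B_k(\x_k)\big|\le Ch(X),
\end{equation}
with $C$ independent of the bounded set.

Take $u_k$ from Lemma \ref{lem:flat}(b). Define $v_k$ by subtracting from
$\lambda_ku_k\circ Y_k/(\kappa_kt_k)$ its first-order Taylor polynomial at $e_3$.
On the region considered, $E$ varies by $O(t_k^{1/2})$ and $\kappa O^T$ by $O(t_k)$.
Hence Eqs.~\ref{eq:flat} and \ref{eq:osc} give $|\nabla v_k|\le Ch$ for large $k$.
As $h$ is integrable in $t$, we get $v_k\to v$ locally uniformly in $\overline\HH$,
where $v$ is harmonic and $|\nabla v|\le Ch$. In particular $v$ has the growth allowed
in Lemma \ref{lem:liouville}. Differentiating Eq.~\ref{eq:flat} gives
\begin{equation}\label{eq:hess}
\lambda_kd_k\,O_k^T\,\nabla\B_k(\x_k)\,O_k\to\nabla^2v(e_3).
\end{equation}

Set $a_k=\nabla'u_k(x_k,t_k)/\kappa_k$ and $\beta_k=B_{k,\perp}(\x_k)$, so that
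$(a_k,\beta_k)-O_k^T\B_k(\x_k)$ is bounded. By Eq.~\ref{eq:bc}, locally uniformly on
$t=0$,
\begin{equation}\label{eq:bck}
\Big|a_k+\frac{\nabla'v_k}{\lambda_k}\Big|\,
\Big|\beta_k+\frac{\partial_tv_k+o(1)}{\lambda_k}\Big|\le\frac p2+o(1).
\end{equation}

\emph{Test functions.} If $\psi$ touches $v$ from above at $X_0=(x_0,0)$, there are
boundary points $X_k\to X_0$ with
\begin{equation}\label{eq:test}
\nabla'v_k(X_k)\to\nabla'\psi(X_0),\qquad
\limsup\partial_tv_k(X_k)\le\partial_t\psi(X_0).
\end{equation}
Indeed, for $\eta>0$ and large $K$, the function
$\tilde\psi=\psi+|x-x_0|^2+\eta t-Kt^2$ touches $v$ strictly and has
$\Delta\tilde\psi<0$ near $X_0$. So $v_k-\tilde\psi$ has local maxima tending to
$X_0$, and they lie on the boundary. A diagonal argument with $\eta\to0$ gives
Eq.~\ref{eq:test}. At least one such $\psi$ exists: maximize $v(x,0)-|x|^2$ and use
Lemma \ref{lem:touch}. All of this also applies to $-\j_k$ and $-v$.

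\emph{Bounded fields.} Suppose $\lambda_k$ is bounded, which only concerns (i), so
$p=0$. Let $(\lambda_k,a_k,\beta_k)\to(\lambda,a,\beta)$.
By Eqs.~\ref{eq:bck} and \ref{eq:test}, $v+\lambda(a\cdot x+\beta t)$ is force-free.
By Lemma \ref{lem:liouville}, $v$ is affine.

Otherwise $\lambda_k\to\infty$, and $(a_k,\beta_k)/\lambda_k$ tends to a unit vector
$(a,\beta)$. There are two cases.

\emph{Large fields with $a\ne0$.} At the points $X_k$, Eq.~\ref{eq:bck} gives
\[
|\lambda_k\beta_k+\partial_tv_k(X_k)|\le p/(2|a|)+o(1).
\]
Using one test function for $v$ and one for $-v$, we see that $\lambda_k\beta_k$ is
bounded, say with limit $\gamma$. So $B_{k,\perp}\to0$, $\beta=0$ and $|a|=1$.
Moreover, every function touching $w=v+(\gamma+p/2)t$ from above at a boundary point
has a nonnegative $t$-derivative there.

It follows that $w(x,|t|)+\eps|t|$ cannot be touched from above on $t=0$.
Hence $w(x,|t|)$ is subharmonic in $\R^3$. If $\tilde w$ is a mollification of $w$ in
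$x$, it is smooth up to the boundary, and thus $\partial_t\tilde w\ge0$ on $t=0$.
This derivative grows at most logarithmically, since $|\nabla\tilde w|$ and
$|\partial_t^2\tilde w|=|\Delta_x\tilde w|$ are $O(h)$. By the
Phragm\'en--Lindel\"of principle it is nonnegative in $\HH$.
Arguing likewise for $-v$, we obtain
\begin{equation}\label{eq:neumann}
|\partial_tv+\gamma|\le p/2\quad\text{in }\HH.
\end{equation}

\emph{Large fields with $a=0$.} Changing the sign of $\j_k$ if needed, let $\beta=-1$.
As $\partial_tv_k(X_k)$ is bounded above, the second factor in Eq.~\ref{eq:bck} is at
least $(1-o(1))\lambda_k$ at $X_k$. Thus
\[
|\lambda_ka_k+\nabla'v_k(X_k)|\le p/2+o(1).
\]
So $\lambda_ka_k$ is bounded, say with limit $\gamma'$, and $\B_{k,\parallel}$ is
bounded. By Lemma \ref{lem:touch}, every function touching
$f(x)=v(x,0)+\gamma'\cdot x$ from above has a gradient of norm at most $p/2$.
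Hence, for each $y$, the function $f(x)-\frac p2|x-y|-\eps|x-y|^2$ can only attain its
maximum at $x=y$. So $f$ is $p/2$-Lipschitz. Horizontal differences of $v$ grow at
most logarithmically, and the Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{eq:dirichlet}
|\nabla'v+\gamma'|\le p/2\quad\text{in }\HH.
\end{equation}

\emph{The constants.} If $p=0$, either of Eqs.~\ref{eq:neumann} and
\ref{eq:dirichlet} forces $v$ to be affine, since it is harmonic with subquadratic
growth. Thus $v$ is affine in all cases, and Eq.~\ref{eq:hess} proves (i).

For (ii), Eq.~\ref{eq:hess} shows that $d_k\partial_\n|\B_k|^2$ tends to
$2(a,\beta)\cdot\nabla\partial_tv(e_3)$. The Poisson kernel
$k(x)=\frac1{2\pi}(1+|x|^2)^{-3/2}$ satisfies
\[
\int|\nabla k|=3\int_0^\infty\frac{r^2\,dr}{(1+r^2)^{5/2}}=1,
\qquad\int|\partial_1k|=\frac2\pi .
\]
A bounded harmonic function in $\HH$ is a Poisson integral.
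So Eq.~\ref{eq:neumann} gives $2|\partial_a\partial_tv(e_3)|\le2p/\pi$, and
Eq.~\ref{eq:dirichlet} gives
$2|\partial_t^2v(e_3)|=2|\dive_x(\nabla'v+\gamma')(e_3)|\le p$.
\end{proof}

\subsubsection{Proof: conclusion of the lower bounds}\label{sec:end}

Suppose that $Q\le CP$ fails for every $C$. Then there are currents with $Q(\j_k)=1$
and $P(\j_k)\to0$, and $A(\j_k)\to0$ by Eq.~\ref{eq:interp}. Choose $\x_k$ where
$d|\B_k||\nabla\B_k|\ge1/2$. By Eq.~\ref{eq:virial}, $d(\x_k)\to0$, which contradicts
Lemma \ref{lem:blow}(i). Hence $Q\le CP$, and Eq.~\ref{eq:grad} follows, using
Eq.~\ref{eq:virial} for $d\ge d_0$.

Now also $A^2\le CP$. After division by a fixed constant, Lemma \ref{lem:blow}(ii)
therefore applies to any sequence with $P\le1$ and $|\B_k(\x_k)|\to\infty$;
here $d(\x_k)\to0$ by Eq.~\ref{eq:virial}. In particular $|\B_\parallel|$ and
$|B_\perp|$ cannot both tend to infinity. This gives
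$\min(|\B_\parallel|,|B_\perp|)\le C_1$ when $P\le1$, and proves Theorem \ref{th:uniform}.

For the same reason, given $\eps>0$ there is $B_*>2C_1$ with the following property.
If $P\le1$, then at every point where $|\B|\ge B_*$ we have $d<d_0$, and either
\[
|B_\perp|\le C_1,\quad d\big|\partial_\n|\B|^2\big|\le\tfrac2\pi+\eps,
\qquad\text{or}\qquad
|\B_\parallel|\le C_1,\quad d\big|\partial_\n|\B|^2\big|\le1+\eps .
\]
Start from such a point and move away from $S$ along the normal until $|\B|=B_*$.
The two alternatives are closed and mutually exclusive, so one of them holds on the
whole segment. At the starting point we obtain, respectively,
\[
|\B|^2\le B_*^2+(\tfrac2\pi+\eps)\log(d_0/d)
\qquad\text{or}\qquad
|\B|^2\le B_*^2+(1+\eps)\log(d_0/d).
\]
Thus the first set in Theorem \ref{th:shape} lies within $o(1)$ of $\mathcal K$.

\section{Examples of extremal currents}\label{sec:examples}

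We superpose many scaled copies of one coil, as in the equally stressed solenoid.
Their fields add up in one direction, whereas the transverse component only
feels the copies of nearby size.

\begin{lemma}\label{lem:profile}
Let $\eps>0$. There are two functions $b\in C_c^\infty(D_1)$, with Poisson
extensions $U$, such that
$M=\sup_{|\omega|=1}\int_0^\infty|f(r\omega)|\,dr/r$ is as follows:
\begin{itemize}
\item radial profile: $\nabla U(0)=e_3$, $f=\nabla b$, and $M=1$;
\item odd profile: $\nabla U(0)=e_1$, $f=\partial_tU(\cdot,0)$, and $M\le\pi/2+\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
If $b\not\equiv0$ is radial and nondecreasing in $r$, then
\[
\partial_tU(0)=\int_0^\infty\frac{b(r)-b(0)}{r^2}\,dr=\int_0^\infty b'(r)\frac{dr}r=M,
\]
and it only remains to normalize.

For the odd profile, take $g\in C_c^\infty(1,2)$ with $g\ge0$ and $\int g\,dr/r=1$.
Take $\sigma$ smooth on the circle, odd in $\omega_1$ and even in $\omega_2$, with
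$|\sigma|\le1$ and close in $L^1$ to ${\rm sign}\,\omega_1$. Let $b_0$ be the
convolution of $g(r)\sigma(\omega)$ with $1/(2\pi|x|)$. For $b_0$ we have $f=-g\sigma$,
so $M\le1$. Also $\nabla b_0(0)=\frac1{2\pi}\int\sigma(\omega)\omega\,d\omega$ is a
multiple of $e_1$ close to $\frac2\pi e_1$.

Since $g\sigma$ has mean zero, $|\nabla^kb_0|\le C_k(1+|x|)^{-2-k}$. A radial cutoff at
scale $R$ removes a term $R^{-2}b_R(x/R)$, where $b_R$ is odd in $x_1$ and obeys the same
bounds uniformly in $R$. Hence $|(-\Delta)^{1/2}b_R|\le C\min(|x|,|x|^{-1})$, and $M$
changes by $O(R^{-3})$. The rescaling $b\mapsto b(\rho x)/\rho$ preserves $M$ and
$\nabla U(0)$, and brings the support into $D_1$. We then normalize.
\end{proof}

Fix a profile and let $e=\nabla U(0)$. Let $w\ge0$ be a bounded weight supported in
$[s_0,s_1]$, with $s_0$ large and $s_1\le s_0^2$. Define
\[
\phi_w(x)=\int w(s)\,e^{-s}b(e^sx)\,ds .
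\]
This function is supported in $D_{\exp(-s_0)}$, and
\begin{equation}\label{eq:norms}
|\phi_w|_{C^{1/2}}\le C|w|_\infty\exp(-s_0/2),\qquad
|\phi_w|_{C^k}\le C_k|w|_\infty\exp(ks_1).
\end{equation}
We have $|\nabla U(X)-e\,{\bf 1}_{|X|<1}|\le C\min(|X|,|X|^{-1})$.
So the Poisson extension $u$ of $\phi_w$ satisfies
\begin{equation}\label{eq:super}
\nabla u(X)=We+O(|w|_\infty),\qquad
W=\int_{s<\tau}w(s)\,ds,\qquad\tau=\log\frac1{|X|}.
\end{equation}

Given $\y_0\in S$, translate and rotate the coordinates of a chart so that
$\rr(0)=\y_0$, and set $\e=O(0)e$. For the odd profile, $\e$ can be any unit tangent
vector. Let $\J$ be the current $\j_\phi$ with $\phi=\kappa(0)\phi_w$.
Since $\nabla'u$ is odd in $t$, Lemma \ref{lem:flat}(a) gives near $\y_0$
\begin{equation}\label{eq:mean}
|\J|=2\frac{\kappa(0)}\kappa|\nabla\phi_w|,\qquad
\Bm=\frac{\kappa(0)}\kappa\,\partial_tu\;\n+O\big(|w|_\infty\exp(-s_0/2)\big).
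\end{equation}
At a fixed distance from $\y_0$ the field is $O(|\phi_w|_\infty)$.
Thus, on all of $S$ and up to errors $O(|w|_\infty)$,
\begin{equation}\label{eq:table}
\begin{array}{lll}
\text{radial profile:}&\J\simeq0,&\Bm\simeq W\,\n(\y_0),\\[2pt]
\text{odd profile:}&\J\simeq2W\,\n(\y_0)\times\e,&\Bm\simeq0,
\end{array}
\end{equation}
where $W=0$ outside $\rr(D_{\exp(-s_0)})$. The values of $\J$ are exact at $\y_0$.

\begin{lemma}\label{lem:extremal}
Let $\J_\ell$ be the current given by $w(s)=1/(2\sqrt{Ms})$ on $[\sqrt\ell,\ell]$.
As $\ell\to\infty$, uniformly in $\y_0$ and $\e$,
\[
P(\J_\ell)\le1+o(1),\qquad
\B(\Theta(0,t))=\sqrt{\ell/M}\,\big(\e+o(1)\big)\quad\text{for }0<t\le\exp(-\ell).
\]
\end{lemma}

\begin{proof}
We have $|w|_\infty=O(\ell^{-1/4})$ and $\int w=(1+o(1))\sqrt{\ell/M}$.
The value of the field follows from Eqs.~\ref{eq:flat} and \ref{eq:super}.

Consider a point $x=\exp(-\tau)\omega$ of the support, so that $\tau\ge\sqrt\ell$.
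One of the two factors $|\nabla\phi_w|$ and $|\partial_tu|$ is at most
$\int w(s)|f(\exp(s-\tau)\omega)|\,ds=O(\ell^{-1/4})$.
The other is at most $\sqrt{\tau/M}+O(\ell^{-1/4})$.
Since $\sqrt{\tau/s}\le1+|s-\tau|/\sqrt\ell$ on the support of $w$,
\[
2|\nabla\phi_w||\partial_tu|\le
\frac1M\int_0^\infty\Big(1+\frac{|\log r|}{\sqrt\ell}\Big)|f(r\omega)|\frac{dr}r+o(1)
\le1+o(1).
\]
We conclude by Eq.~\ref{eq:mean}, as $|\J_\ell|=O(\sqrt\ell)$.
\end{proof}

Given $\x$ close to $S$, take for $\y_0$ its nearest point and
$\ell=\log(\kappa(0)/d(\x))$. Dividing $\J_\ell$ by $1+o(1)$ and letting $\eps\to0$,
we approach the points $\n$ and $\sqrt{2/\pi}\,\e$ of $\mathcal K$.
Multiplying by constants in $[-1,1]$ gives the other points.
Theorem \ref{th:shape} is proved.

\section{Currents with finitely many harmonics}\label{sec:harmonics}

\subsection{Setup}

Fix smooth poloidal and toroidal angles $(\theta,\zeta)$ on $S$.
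As in Refs.~\cite{Landreman,RV}, a smooth current is written
\[
\j=\n\times\nabla_S\Big(\Phi+\frac{G\zeta+I\theta}{2\pi}\Big),
\]
with net currents $G,I$ and a single-valued potential $\Phi$.
Let $V_N$ be the space of currents for which $\Phi$ is a trigonometric polynomial of
degree at most $N$ in each angle. Write $B_{\max}=\sup_{\R^3\setminus S}|\B|$ and
$j_{\max}=\sup_S|\j|$.

\subsection{Theorem: peak field and peak current}

\begin{theorem}\label{th:N}
\emph{(a)} As $N\to\infty$, uniformly for $\j\in V_N$,
\[
B_{\max}^2\le(1+o(1))\,P(\j)\log N,\qquad
j_{\max}^2\le\Big(\frac8\pi+o(1)\Big)P(\j)\log N .
\]
\emph{(b)} Let $\j_0$ be a smooth current and $P_*>P(\j_0)$. For large $N$ there are
$\j_N\in V_N$ with the net currents of $\j_0$ and with $P(\j_N)\le P_*$, whose fields
converge to that of $\j_0$ locally uniformly off $S$, and such that
$B_{\max}^2/(P_*\log N)\to1$. There is another such sequence with
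$j_{\max}^2/(P_*\log N)\to8/\pi$ instead.
\end{theorem}

\begin{proof}
(a) Bernstein's inequality gives $|\j|_{C^1}\le CNj_{\max}$, hence
$|\j|_{C^{1/2}}\le CN^{1/2}j_{\max}$. With $d=1/(N\log N)$ we get
$|\B_\pm(\y)-\B(\y\pm d\n)|=o(j_{\max})$ for $\y\in S$. By the maximum principle,
$B_{\max}$ is the largest value of $|\B_\pm|$, and $j_{\max}\le2B_{\max}$.
Since $\log(1/d)\sim\log N$, the first inequality follows from Theorem \ref{th:shape}.
So does the second, because
\[
|\j(\y)|\le|\B_\parallel(\y+d\n)|+|\B_\parallel(\y-d\n)|+o(j_{\max}).
\]

(b) Fix $\y_0\in S$. We modify $\j_0$ three times near $\y_0$, using
Eq.~\ref{eq:table}. Each added current has a single-valued potential that is
uniformly as small as we wish. So the net currents do not change, and the field
changes arbitrarily little on any compact set disjoint from $S$.

First we cancel the current at $\y_0$, if it is not already zero. Take the odd profile
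with $w=\alpha/s_0$ on $[s_0,2s_0]$, and choose $\alpha>0$ and $\e$ so that
$\J(\y_0)=-\j_0(\y_0)$. As $s_0\to\infty$, the new current is
$(1-W/\alpha)\j_0+o(1)$ with $0\le W\le\alpha$, and $\Bm$ changes by $o(1)$.
So the peak force increases by at most $o(1)$. Fix a large $s_0$ and call the
result $\j_1$.

Next we cancel the normal field at $\y_0$, by adding a bounded multiple of the radial
current with $w=1/s_0'$ on $[s_0',2s_0']$. As $s_0'\to\infty$, this current is $o(1)$.
Its mean field is bounded, and is $o(1)$ outside a shrinking disc on which $\j_1=o(1)$.
So the force changes by $o(1)$. We obtain a smooth current $\j_2$ with $P(\j_2)<P_*$,
$\j_2(\y_0)=0$ and $\Bm_2(\y_0)$ tangent to $S$.

Finally we add $\sqrt{P'}\,\J_\ell$, where $P(\j_2)<P'<P_*$. For the odd profile we
choose $\e$ so that $\n(\y_0)\times\e$ is parallel to $\Bm_2(\y_0)$.
By Eq.~\ref{eq:table}, both cross terms in the force are
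$O(\sqrt\ell\exp(-\sqrt\ell)+\ell^{-1/4})$. Also $\L(\j_2)=o(1)$ on the support of
$\J_\ell$. By Lemma \ref{lem:extremal}, the peak force is at most $P'+o(1)$.
The radial profile gives $B_{\max}^2\ge(1-o(1))P'\ell$, and the odd one gives
$j_{\max}^2\ge(4-o(1))P'\ell/M$.

Take $\ell=(1-\eps)\log N$. By Eq.~\ref{eq:norms}, the total single-valued potential
has $C^k$ norm at most $C_kN^{(1-\eps)k}$. Truncating its Fourier series at degree $N$
changes it by at most $C_kN^{4-\eps k}$ in $C^2$, which is $O(1/N)$ for large $k$.
The current, the field and the force then change by $o(1)$ uniformly.
A diagonal argument with $\eps\to0$, $P'\to P_*$ and $s_0,s_0'\to\infty$, together
with (a), completes the proof.
\end{proof}

\begin{remark}
The threshold cost of Ref.~\cite{RV} forbids forces above a value $c_1$.
Part (a) thus bounds the field and the current of every admissible design, even
without a regularizing term. Part (b), with $P_*<c_1$, shows that a tolerance on the
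field error at the plasma boundary cannot improve the constants, as long as some smooth
design with peak force below $c_1$ meets that tolerance strictly.
\end{remark}

\section{Summary, conclusions and future work}

On a fixed smooth CWS, the peak Laplace force can be lower than the magnetic pressure
$B^2/2\mu_0$ at distance $d$ by a factor $(\frac12+o(1))\log(1/d)$, and by no more.
The factor is $(\frac1\pi+o(1))\log(1/d)$ for the component parallel to the CWS, and it
is bounded at a fixed oblique angle. With $N$ harmonics, a limit $P$ on the force
allows $B_{\max}^2\sim\mu_0P\log N$ or $\mu_0j_{\max}^2\sim\frac8\pi P\log N$, and
nothing larger.

These laws are asymptotic, and the extremal currents amplify the field only near one
point, not throughout the plasma. The constant of Theorem \ref{th:uniform} and the
$o(1)$ terms in the lower bounds come from compactness. They therefore give no
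numerical value for NCSX with 12 harmonics. Making them explicit in terms of the
geometry of the CWS would allow a direct comparison with optimized designs.

\end{document}
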